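\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{df}

\title{A Short Proof of the Mean Field Theory\\ of Neural Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model trained on randomly projected features reproduces much of the way in which the loss of a neural network depends on training time, width and data. Bordelon, Atanasov and Pehlevan (2024) described its learning curves by a dynamical mean field theory (DMFT), derived by path integral and cavity arguments. We give a short proof of that theory. The two-time correlation functions, which other derivations obtain from a separate two-frequency calculation, follow from the training loss by generalized cross-validation. One leave-one-out lemma, applied to the data and then to the projection, gives all the order parameters in closed form. The proof allows label noise and non-Gaussian entries, and treats the proportional and dimension-free regimes together. For width $N$ and $P$ samples, the mean squared error is $O(1/N+1/P)$. We also prove the time, data and model bottleneck laws, correcting the model exponent for easy tasks.
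\end{abstract}

\section{Introduction}

The loss of a large network often falls as a power of its training time, its size and the size of its dataset \citep{kaplan,hoffmann}. \citet{bap}, henceforth BAP, proposed a random feature model in which all three resources are finite. Their main result is a closed system of equations for four response functions and four correlation functions, together with a formula for the transfer function of each eigenmode. The train and test losses are read off from this system.

The difficulty lies in the test loss. The dynamics are generated by a product of two random matrices, and the loss is measured with a covariance that commutes with neither. One therefore seems to need the joint behavior of two resolvents at different frequencies. Three observations remove this calculation.

\paragraph{The Training Correlations Depend on One Time.}
The training residual evolves under a symmetric matrix. Its correlation at times $t$ and $s$ is therefore exactly the training loss at time $(t+s)/2$. In frequency space, this is a divided difference of one scalar function.

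\paragraph{Cross-Validation Converts Training Error to Test Error.}
At a fixed frequency, the residual on a training point is a scalar multiple of the residual obtained when that point is held out. The scalar is nearly the same for all points, and it is the response function.

\paragraph{Width Behaves Like Data.}
The rows of the projection act on the gradient just as the samples act on the prediction error, so the same lemma applies to both. With one of its two vectors held fixed, the lemma also yields the response equations.

\medskip
Our contributions are the following.
\begin{enumerate}
\item We prove the DMFT equations of BAP and solve their correlation system explicitly (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}. It relies on two textbook concentration inequalities and assumes no random matrix limit law.
\item The error bound is independent of the number of base features. For power-law features it reaches the times at which finite width and finite data affect the dynamics at leading order.
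\item We prove the three bottleneck scalings for the actual loss (Theorem~\ref{thm:power}). For easy tasks, the model exponent stated by BAP describes only the bias, and the loss decays more slowly.
\end{enumerate}

\subsection{Related Works}

BAP derive their equations by a saddle point computation and by a cavity expansion, neither with error estimates; see also \citet{bp26}. The closest alternative is \citet{twopoint}, who recover the same results from free probability by summing planar diagrams for a product of two resolvents. \citet{bodin} treat gradient flow with structured Gaussian covariates by linear pencils. Rigorous DMFT for nonlinear first-order methods in the proportional regime rests on message passing or iterated Gaussian conditioning \citep{celentano,gerbelot}.

In the dimension-free regime, \citet{defilippis} prove deterministic equivalents for random feature ridge regression. \citet{cheng} treats gradient flow without the random projection, by controlling mixed resolvents along an interpolation path. That work also covers other filters and the bulk spectrum, which we do not. Scaling laws for one-pass SGD with a random projection are obtained by \citet{paquette} and \citet{lin}. Our argument needs no diagrams, pencil, time discretization or interpolation, and no stability analysis of a two-point equation. Its only fixed point is a scalar contraction.

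The ingredients have a long history. Generalized cross-validation (GCV) goes back to \citet{golub}, and \citet{hastie} prove its consistency for high-dimensional ridge regression. \citet{azp} derive the static GCV relation for the present model, and \citet{young} use GCV to obtain ridge test error from single-resolvent quantities. For gradient descent, GCV at a single time fails \citep{patil}, whereas suitably weighted past residuals do estimate the risk \citep{bellec}. The two-frequency relation that we use is itself one of BAP's equations. We prove it by the rank-one method of \citet{silverstein} and the variance argument for leave-one-out estimates of \citet{rogers}; see also \citet{bousquet}. What we add is that this relation, proved first, implies the rest of the theory.

\section{Setup of the Model}

\paragraph{Teacher Model.}
There are $M\le\infty$ base features, with variances $\lambda_k>0$ and target weights $w_k^\star$. Put $\beta_k=\sqrt{\lambda_k}\,w_k^\star$. We treat label noise as an extra mode with $\lambda_0=0$ and $\beta_0=\sigma$, as in \citet{twopoint}. Let $\Lambda=\operatorname{diag}(\lambda_k)_{k\ge0}$ and $\Xi=\Lambda^{1/2}$, and assume that $\Tr\Lambda$ and $|\beta|$ are finite. The $P$ training points have features $\Psi=Z\Xi$ and labels $y=Z\beta$. Column $0$ of $Z$ is the noise.

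\paragraph{Student Model.}
The student predicts $\theta\cdot A\psi/\sqrt N$ from features $\psi$, where $A$ has $N$ rows. The entries of $A$ and $Z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$. Within each matrix the rows are identically distributed. This includes the Gaussian case, which is BAP's primary assumption. We write $n=\min(N,P)$.

\paragraph{Training.}
The weights follow gradient flow on half the mean squared training error, starting from $\theta=0$. Let $v^0=w^\star-A^\top\theta/\sqrt N$, and let $f$ have coordinates $f_0=\sigma$ and $f_k=\sqrt{\lambda_k}\,v_k^0$. Then
\begin{equation}\label{eq:flow}
v^1=Zf,\qquad v^2=\tfrac1P\Psi^\top v^1,\qquad v^3=Av^2,\qquad v^4=\tfrac1NA^\top v^3,\qquad \partial_tv^0=-v^4 .
\end{equation}
This is BAP's dimension-free normalization. Their proportional model becomes \eqref{eq:flow} on dividing $w^\star,v^0,v^2,v^4$ by $\sqrt M$.

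\section{DMFT from Cross-Validation}

The correlation functions are
\begin{align*}
C_0(t,s)&=f(t)\cdot f(s), & C_1(t,s)&=\tfrac1P\,v^1(t)\cdot v^1(s),\\
C_2(t,s)&=v^2(t)\cdot v^2(s), & C_3(t,s)&=\tfrac1N\,v^3(t)\cdot v^3(s).
\end{align*}
The test loss, including $\sigma^2$, is $\cL(t)=C_0(t,t)$, and the training loss is $C_1(t,t)$. Write $\delta v^i/\delta v^j$ for the response of $v^i$ to a source added to $v^j$ a time $t$ earlier. It depends only on this lag because \eqref{eq:flow} is linear and autonomous. The response functions are
\[
R_1=\frac1P\Tr\frac{\delta v^1}{\delta v^1},\qquad
R_3=\frac1N\Tr\frac{\delta v^3}{\delta v^3},\qquad
R_{0,2}=\Tr\Lambda\frac{\delta v^0}{\delta v^2},\qquad
R_{2,4}=\Tr\frac{\delta v^2}{\delta v^4}.
\]
The transfer function is $H_k(t)=\partial v_k^0(t)/\partial w_k^\star$. All of these quantities are random.

We state their deterministic counterparts as Laplace transforms, with $z$ in place of BAP's $i\omega$. A causal function is determined by its transform at large real $z$, so it suffices to work on
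\[
\cD=\{z\in\mathbb C:\ |z|\ge1,\ |\arg z|\le3\pi/4\}.
\]
BAP's response equations are
\begin{equation}\label{eq:resp}
\begin{gathered}
\cH_k=\frac1{z+\lambda_k\cR_1\cR_3},\qquad d_*=\cR_1\cR_3\sum_k\lambda_k\cH_k,\\
\cR_1=1-\frac{d_*}P,\qquad \cR_3=1-\frac{d_*}N,\qquad
\cR_{0,2}=-\frac{d_*}{\cR_1},\qquad \cR_{2,4}=-\frac{d_*}{\cR_3}.
\end{gathered}
\end{equation}
Let a prime denote evaluation at $z'$, and put $\langle x\rangle=\sum_kx_k\cH_k\cH_k'$. Their correlation equations are
\begin{equation}\label{eq:corr}
\begin{aligned}
\cC_0&=\langle\beta^2\rangle+\langle\lambda\rangle\frac{\cC_3}N+\cR_3\cR_3'\langle\lambda^2\rangle\frac{\cC_1}P,
&\cC_1&=\cR_1\cR_1'\,\cC_0,\\
\cC_2&=\cR_1\cR_1'\Big(\langle\lambda\beta^2\rangle+\langle\lambda^2\rangle\frac{\cC_3}N\Big)+zz'\langle\lambda\rangle\frac{\cC_1}P,\qquad
&\cC_3&=\cR_3\cR_3'\,\cC_2 .
\end{aligned}
\end{equation}
Denote the inverse Laplace transforms by $\bar H_k,\bar R_1,\bar C_0$, and so on. For $B\succeq0$, let $\df(B)=\Tr B(I+B)^{-1}$. Finally, $\|\cdot\|_p$ is the $L^p$ norm over the disorder $(A,Z)$.

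\begin{theorem}\label{thm:main}
There is $\delta=\delta(\kappa)>0$ such that the following holds whenever
\begin{equation}\label{eq:hyp}
\df(\Lambda)\le\delta n,\qquad \|\Lambda\|\le n^\kappa .
\end{equation}
\begin{enumerate}
\item[(i)] For $z\in\cD$, the equations \eqref{eq:resp} have a unique solution with $|d_*|\le n/10$. With $\cF=\cR_1\sum_k\beta_k^2\cH_k$, the unique analytic solution of \eqref{eq:corr} is
\begin{equation}\label{eq:sol}
\cC_1=\frac{\cF-\cF'}{z'-z},\qquad
\cC_3=\frac{z\cF-z'\cF'}{z-z'},\qquad
\cC_0=\frac{\cC_1}{\cR_1\cR_1'},\qquad
\cC_2=\frac{\cC_3}{\cR_3\cR_3'} .
\end{equation}
\item[(ii)] Put $\Phi=\sum_k\beta_k^2/(1+\lambda_k)$. For $t,s>0$, $0\le j\le3$, and each $G$ among $H_k$, $R_1$, $R_3$, $R_{0,2}/n$, $R_{2,4}/n$,
\[
\|C_j(t,s)-\bar C_j(t,s)\|_2\le\frac{C\,\Phi}{\sqrt n},\qquad
\|G(t)-\bar G(t)\|_2\le\frac C{\sqrt n}.
\]
The constant $C$ depends only on $\kappa,t,s$, and is locally bounded in $t,s>0$.
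\end{enumerate}
\end{theorem}

Condition \eqref{eq:hyp} is a choice of the unit of time. Replacing $(\Lambda,t)$ by $(\tau\Lambda,t/\tau)$ at fixed $\beta$ leaves both losses unchanged. It rescales the other order parameters in the same way in the model and in the DMFT. Moreover, \eqref{eq:hyp} holds for all small $\tau$.

\section{Results}

\paragraph{The Proportional Limit Is Exact.}
Suppose that $N,P\asymp M$ and that $\|\Lambda\|$ and $|\beta|$ are bounded. A constant $\tau$ ensures \eqref{eq:hyp}. Theorem~\ref{thm:main} then gives the DMFT at every time and for all ratios $N/M$ and $P/M$, including the interpolation threshold $N=P$. Appendix~\ref{app:site} deduces BAP's single-site equations. Appendix~\ref{app:ext} treats entries with only four moments, discrete time and momentum.

\paragraph{The Dimension-Free Theory Holds on the Scaling Window.}
For fixed trace-class $\Lambda$, condition \eqref{eq:hyp} holds for large $n$. At fixed times we obtain the variance $O(1/N+1/P)$ predicted by BAP. One can also let time grow. Take
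\begin{equation}\label{eq:power}
M=\infty,\qquad\sigma=0,\qquad\beta_k^2\asymp k^{-a},\qquad\lambda_k\asymp k^{-b},\qquad a,b>1 .
\end{equation}
Then $\df(\tau\Lambda)\le C\tau^{1/b}$. Fix any $t_0$ and take $\kappa\ge b$. For $1\le t\le t_0n^b$, we may choose $\tau$ to be a small constant multiple of $t$. If $a-1<b$, then $\Phi\le Ct^{-(a-1)/b}$ in this unit, and hence
\[
\|\cL(t)-\bar C_0(t,t)\|_2\le Cn^{-1/2}\,t^{-(a-1)/b}\qquad\text{uniformly for }1\le t\le t_0n^b .
\]
The error is thus smaller than the power law by a factor $n^{-1/2}$, up to the time scale on which the $n$th mode is learned.

\paragraph{Bottleneck Scalings.}
Define, with limits in probability,
\[
\cL_{\rm time}(t)=\lim_{N,P\to\infty}\cL,\qquad
\cL_{\rm data}(P)=\lim_{t\to\infty}\lim_{N\to\infty}\cL,\qquad
\cL_{\rm model}(N)=\lim_{t\to\infty}\lim_{P\to\infty}\cL .
\]

\begin{theorem}\label{thm:power}
Assume \eqref{eq:power} and Gaussian entries. For large $t$, $P$ and $N$,
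\[
\cL_{\rm time}\asymp t^{-(a-1)/b},\qquad
\E\cL_{\rm data}\asymp P^{-\min(a-1,\,2b)},\qquad
\E\cL_{\rm model}\asymp N^{-\min(a-1,\,b)} ,
\]
with an extra factor $\log P$ or $\log N$ when the two entries of the minimum coincide.
\end{theorem}

The proof is in Appendix~\ref{app:power}. BAP state the model exponent as $\min(a-1,2b)$, which agrees with ours for $a-1\le b$. Their calculation sums the squared mean errors of the modes, and $\min(a-1,2b)$ is indeed the exponent of that bias. For $a-1>b$, the variance due to the projection dominates. Saturation at $b$ also appears in the approximation limit of \citet{defilippis}. The DMFT equations need no correction.

\section{Conclusion}

The mean field theory of this model consists of one scalar fixed point and the cross-validation relation at two frequencies. Both follow from deleting rows of a random matrix. Our bound is not uniform as $t\to\infty$ at fixed size, which is why Theorem~\ref{thm:power} handles the final losses directly. We have not treated BAP's extensions to one-pass SGD and to ensembles.

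\appendix

\section{Derivation of the DMFT Equations}\label{app:main}

We prove Theorem~\ref{thm:main}. By homogeneity take $\Phi=1$, and until the last paragraph take $M<\infty$. The dot product is bilinear, $|\cdot|$ is the Euclidean norm, and a tilde denotes the Laplace transform of a random quantity. A random variable is $O(\epsilon)$ if its $L^2$ norm is at most $C|zz'|^C\epsilon$, with $C=C(\kappa)$. We repeatedly use
\begin{equation}\label{eq:sector}
|z+x|\ge(|z|+x)/3\qquad(z\in\cD,\ x\ge0).
\end{equation}

\subsection{Statistical Tools}

Let $X$ stand for $Z$ or $A$, with rows $x_1,\dots,x_m$, so that $m\ge n$. Put $S=X^\top X/m$. We use two standard inequalities.

\begin{itemize}
\item \emph{Hanson--Wright} \citep[Theorem 6.2.1]{vershynin}. For a fixed matrix $U$ and a vector $x$ with independent entries as above,
\[
\mathbb P\big(|x\cdot Ux-\Tr U|>u\big)\le C\exp\big(-c\min(u^2/\|U\|_F^2,\ u/\|U\|)\big).
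\]
In particular $\|x\cdot Ux-\Tr U\|_p\le C_p\|U\|_F$ and $\|x\cdot h\|_p\le C_p|h|$.
\item \emph{Covariance estimation} (\citealp{kl}; \citealp[Section 9.2]{vershynin}). For fixed $0\preceq E\preceq I$, with probability at least $1-2e^{-u}$,
\[
\|E^{1/2}(S-I)E^{1/2}\|\le C\big(\sqrt{(\Tr E+u)/m}+(\Tr E+u)/m\big).
\]
\end{itemize}

For fixed $B\succeq0$, put $\hat B=B^{1/2}SB^{1/2}$. Choose $\delta\le10^{-3}$ small enough in terms of $\kappa$. If $\df(B)\le\ell$ with $\delta\le\ell\le4\delta m$, then with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{eq:cov}
\tfrac12(I+B)\preceq I+\hat B\preceq2(I+B),\qquad\df(\hat B)\le4\ell .
\end{equation}
The first statement is the covariance bound with $E=B(I+B)^{-1}$ and $u=\delta m$. It gives $\df(\hat B)\le2\Tr ES$, and $\Tr ES\le2\ell$ by Hanson--Wright applied to all entries of $X$. The same holds when one or two rows of $X$ are replaced by zero.

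\subsection{Leaving Out One Row}

For fixed $B\succeq0$ and $z\in\cD$, define
\[
Q=B^{1/2}(z+\hat B)^{-1}B^{1/2},\qquad T=z(z+BS)^{-1},\qquad D=z\big(z+\tfrac1mXBX^\top\big)^{-1},\qquad\rho=\tfrac1m\Tr D .
\]
Then $T=I-QS$, $TB=zQ$, $D=I-XQX^\top/m$ and $\|D\|\le3$.

\begin{lemma}\label{lem:loo}
Suppose $\df(B)\le4\delta n$ and $\|B\|\le3n^\kappa$. Let $h,h'$ be fixed complex unit vectors, and put $f=T(I+B)h$ and $f'=T'(I+B)h'$. Then
\begin{align}
f\cdot Sf'&=\rho\rho'\,f\cdot f'+O(n^{-1/2}),\label{eq:two}\\
h'\cdot Sf&=\rho\,h'\cdot f+O(n^{-1/2}),\label{eq:one}\\
m(1-\rho)&=\rho\Tr Q+O(\sqrt n).\label{eq:trace}
\end{align}
\end{lemma}

\begin{proof}
Up to and including \eqref{eq:avg}, every estimate holds in each $L^p$, so estimates may be multiplied.

\emph{Size.} Let $\eta\ge1$ be the least number with $I+B\preceq\eta(I+\hat B)$. Always $\eta\le1+\|B\|$, and $\eta\le2$ when \eqref{eq:cov} holds. Hence $\eta=O(1)$. Write $Q=JUJ^\top$ with $J=B^{1/2}(I+\hat B)^{-1/2}$ and $U=(I+\hat B)(z+\hat B)^{-1}$. We have $\|U\|\le3$, $JJ^\top\preceq\eta B(I+B)^{-1}$ and $\|XJ\|\le\sqrt m$. Therefore
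\begin{equation}\label{eq:size}
\|Q\|\le3\eta,\qquad\|Q\|_F\le3\eta\sqrt{\df(B)},\qquad\|QX^\top\|\le3\eta\sqrt m .
\end{equation}
Since $f=h-QX^\top Xh/m+zQh$, we get $|f|=O(1)$. Let subscripts $i$ and $ij$ on $Q$ and $f$ indicate that those rows of $X$ have been set to zero. The same bounds hold for these quantities.

\emph{One row.} The resolvent identity gives
\[
f_i-f=\tfrac1mQx_i\,(x_i\cdot f_i),\qquad Q_i-Q=\tfrac1mQx_ix_i^\top Q_i .
\]
Put $q_i=x_i\cdot Q_ix_i/m$. Using \eqref{eq:size}, the independence of $x_i$ and $f_i$, and $x_i\cdot Qx_i/m=1-D_{ii}$, we obtain
\begin{equation}\label{eq:row}
|f-f_i|=O(m^{-1/2}),\qquad x_i\cdot f=D_{ii}\,x_i\cdot f_i,\qquad1-D_{ii}=D_{ii}q_i .
\end{equation}
Likewise $|f_i-f_{ij}|=O(m^{-1/2})$. Since $Q_i-Q$ has rank at most one, its trace is $O(1)$. Hanson--Wright then gives $q_i=\Tr Q/m+O(\sqrt n/m)$. Summing the last identity in \eqref{eq:row} over $i$ proves \eqref{eq:trace}. That identity also gives $D_{ii}-D_{jj}=D_{ii}D_{jj}(q_j-q_i)$. Averaging over $j$ yields $D_{ii}=\rho+O(m^{-1/2})$.

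\emph{Averaging the rows.} Put $\Delta_i=(x_i\cdot f_i)(x_i\cdot f_i')-f_i\cdot f_i'$. By the preceding estimates,
\begin{equation}\label{eq:avg}
f\cdot Sf'=\frac1m\sum_iD_{ii}D'_{ii}(x_i\cdot f_i)(x_i\cdot f_i')
=\rho\rho'\Big(f\cdot f'+\frac1m\sum_i\Delta_i\Big)+O(m^{-1/2}).
\end{equation}
For $j\ne i$, let $\Delta_i^j$ be $\Delta_i$ computed with $f_{ij},f'_{ij}$. Both $\Delta_i$ and $\Delta_i^j$ have mean zero over $x_i$, and $\Delta_i^j$ does not involve $x_j$. Consequently
\[
\E\,\Delta_i\overline{\Delta_j}=\E\,(\Delta_i-\Delta_i^j)\overline{(\Delta_j-\Delta_j^i)} .
\]
The difference $\Delta_i-\Delta_i^j$ is a centered quadratic form in $x_i$, with matrix $f_if_i'^\top-f_{ij}f_{ij}'^\top$. It is therefore $O(m^{-1/2})$, and the covariance above is $O(1/m)$. As $\Delta_i=O(1)$, it follows that $m^{-1}\sum_i\Delta_i=O(m^{-1/2})$. This proves \eqref{eq:two}. Replacing $f',f_i',f_{ij}'$ by $h'$ and $D'$ by $I$ proves \eqref{eq:one}.
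\end{proof}

\subsection{Applying the Lemma to Both Matrices}

Let $S_1=Z^\top Z/P$ and $S_3=A^\top A/N$. From now on, the subscripts $1$ and $3$ refer to the two choices
\[
(X,B)=(Z,B_1),\quad B_1=\Xi S_3\Xi,\qquad\text{and}\qquad(X,B)=(A,B_3),\quad B_3=\Xi S_1\Xi .
\]
In each, $B$ is independent of $X$. The flow is $\partial_tf=-B_1S_1f$ with $f(0)=\beta$. Also $(z+B_3S_3)\Xi S_1=\Xi S_1(z+B_1S_1)$, so $\Xi S_1T_1=T_3\Xi S_1$. Thus $z$ times the transforms of $f(t)$ and $v^2(t)$ are
\begin{equation}\label{eq:fg}
f=T_1\beta,\qquad g=\Xi S_1f=T_3\,\Xi S_1\beta,\qquad\text{and they satisfy}\qquad zf+\Xi S_3g=z\beta .
\end{equation}
Solving \eqref{eq:flow} with a source gives
\[
\tilde R_1=\rho_1,\quad\tilde R_3=\rho_3,\quad\tilde R_{0,2}=-\Tr Q_1,\quad\tilde R_{2,4}=-\Tr Q_3,\quad\tilde H_k=(T_1)_{kk}/z .
\]
Put $Y=Z\Xi A^\top/\sqrt{NP}$ and $K=YY^\top$. Then $D_1=z(z+YY^\top)^{-1}$ and $D_3=z(z+Y^\top Y)^{-1}$. Hence, exactly,
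\[
\rho_1=1-d/P,\qquad\rho_3=1-d/N,\qquad d=\Tr K(z+K)^{-1}.
\]

Let $\Omega$ be the event that \eqref{eq:cov} holds for $(X,B,\ell)=(A,\Lambda,\delta n)$, $(Z,\Lambda,\delta n)$ and $(Z,B_1,4\delta n)$. Then $\mathbb P(\Omega^c)\le Ce^{-cn}$. On $\Omega$ we have $|d|\le3\df(K)\le48\delta n\le n/10$. In particular $|\rho_1-1|,|\rho_3-1|\le1/10$ and $|\rho_1\rho_3-1|\le1/4$.

The first of the three events depends only on $A$, and on it $B_1$ satisfies the hypotheses of Lemma~\ref{lem:loo}. The second does the same for $Z$ and $B_3$. We may therefore apply the lemma to $f$ conditionally on $A$, and to $g$ conditionally on $Z$, once we bound the vectors that play the role of $h$. For $f$,
\[
|(I+B_1)^{-1}\beta|^2\le\beta\cdot(I+B_1)^{-1}\beta\le2 .
\]
For $g$, write $\beta=h_0+\Lambda h_0$, so that $|h_0|^2+|\Xi h_0|^2=\Phi=1$. Then $\Xi S_1\beta=\Xi Z^\top Zh_0/P+B_3\Xi h_0$, and
\[
|(I+B_3)^{-1}\Xi S_1\beta|\le|Zh_0|/\sqrt P+1,
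\]
which has bounded moments. In the next two subsections, all errors are multiplied by $\mathbf 1_\Omega$.

\subsection{Response Functions}

Let $\gamma(u)=(1-u/P)(1-u/N)$ and
\[
\varphi(u)=\sum_k\frac{\lambda_k\gamma(u)}{z+\lambda_k\gamma(u)} .
\]
The equations \eqref{eq:resp} say that $d_*=\varphi(d_*)$. On the disc $|u|\le n/10$ we have $|\gamma-1|\le1/4$ and $|\partial_u\gamma|\le3/n$. By \eqref{eq:sector},
\begin{equation}\label{eq:denom}
|z+\lambda_k\gamma|\ge(|z|+\lambda_k)/12 .
\end{equation}
It follows that $|\varphi|\le15\delta n$ and $|\partial_u\varphi|\le432\delta<1/2$. So $\varphi$ is a contraction of the disc. Its fixed point $d_*$ is unique, and is analytic in $z$ as a uniform limit of iterates.

We show that $d$ is nearly a fixed point. Put $\varepsilon_1=(S_1-\rho_1)f$ and $\varepsilon_3=(S_3-\rho_3)g$. Multiplying the last equation of \eqref{eq:fg} by $\rho_1$ gives the identity
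\[
(z+\rho_1\rho_3\Lambda)\,S_1f=z\rho_1\beta+z\varepsilon_1-\rho_1\Xi\varepsilon_3 .
\]
Take its dot product with
\[
(z+\rho_1\rho_3\Lambda)^{-1}\beta=\sum_{j\ge0}(1-\rho_1\rho_3)^j\omega_j,\qquad\omega_j=\Lambda^j(z+\Lambda)^{-j-1}\beta .
\]
The vectors $\omega_j$ are deterministic, and $|\omega_j|,|\Xi\omega_j|\le3^{j+1}$ by \eqref{eq:sector}. By \eqref{eq:one}, both $\omega_j\cdot\varepsilon_1$ and $\Xi\omega_j\cdot\varepsilon_3$ are $O(3^jn^{-1/2})$. Their coefficients have modulus at most $4^{-j}$, so the errors are summable. Restoring $\Phi$, we have for every deterministic $\beta$
\begin{equation}\label{eq:F}
F:=\frac1z\,\beta\cdot S_1T_1\beta=\sum_k\frac{\rho_1\beta_k^2}{z+\lambda_k\rho_1\rho_3}+O(\Phi n^{-1/2}).
\end{equation}

Now $Q_3=T_3B_3/z=\Xi S_1T_1\Xi/z$. Thus $\Tr Q_3$ is the sum of \eqref{eq:F} over the targets $\beta=\sqrt{\lambda_k}\,e_k$, whose values of $\Phi$ add up to $\df(\Lambda)\le n$. By \eqref{eq:trace},
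\[
d=\rho_3\Tr Q_3+O(\sqrt n)=\varphi(d)+O(\sqrt n).
\]
The contraction gives $d=d_*+O(\sqrt n)$. Together with \eqref{eq:denom} and \eqref{eq:F}, this yields
\begin{equation}\label{eq:onepoint}
\rho_1=\cR_1+O(n^{-1/2}),\qquad\rho_3=\cR_3+O(n^{-1/2}),\qquad F=\cF+O(n^{-1/2}).
\end{equation}
Dividing \eqref{eq:trace} by $\rho$ gives $\tilde R_{0,2}=\cR_{0,2}+O(\sqrt n)$ and $\tilde R_{2,4}=\cR_{2,4}+O(\sqrt n)$. For $\beta=e_k$, equation \eqref{eq:one} reads $F=\rho_1\tilde H_k+O(n^{-1/2})$, while $\cF=\cR_1\cH_k$. Hence $\tilde H_k=\cH_k+O(n^{-1/2})$.

\subsection{Correlation Functions}

The training residual is $v^1(t)=e^{-tK}y$, and $C_3(t,s)=v^1(t)\cdot Kv^1(s)/P$. Since $K$ is symmetric,
\[
\tilde C_1=\tfrac1P\,y\cdot(z+K)^{-1}(z'+K)^{-1}y,\qquad
\tilde C_3=\tfrac1P\,y\cdot K(z+K)^{-1}(z'+K)^{-1}y .
\]
Also $F=y\cdot(z+K)^{-1}y/P$. We therefore have the exact identities
\[
z'\tilde C_1+\tilde C_3=F,\qquad z\tilde C_1+\tilde C_3=F' .
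\]
Applying \eqref{eq:two} to $f$ and to $g$ gives
\[
\tilde C_1=\rho_1\rho_1'\,\tilde C_0+O(n^{-1/2}),\qquad\tilde C_3=\rho_3\rho_3'\,\tilde C_2+O(n^{-1/2}).
\]
Solve these four equations and insert \eqref{eq:onepoint}. For $|z-z'|\ge1$ we find $\tilde C_j=\cC_j+O(n^{-1/2})$, with $\cC_j$ given by \eqref{eq:sol}.

It remains to check that \eqref{eq:sol}, whose singularity at $z=z'$ is removable, solves \eqref{eq:corr}. The two equations on the right of \eqref{eq:corr} hold by definition. Let $E_0$ and $E_2$ be the right-hand sides of the other two. Collecting terms, then using \eqref{eq:resp} and $z'\cC_1+\cC_3=\cF$, we get
\begin{align*}
z'\cR_1E_0+\cR_3'E_2
&=\cR_1\Big\langle\frac{\beta^2}{\cH'}\Big\rangle+\frac{\cC_3}N\,\cR_1\Big\langle\frac\lambda{\cH'}\Big\rangle+\frac{z'\cC_1}P\,\cR_3'\Big\langle\frac\lambda{\cH}\Big\rangle\\
&=\cF+\cC_3\Big(\frac1{\cR_3}-1\Big)+z'\cC_1\Big(\frac1{\cR_1'}-1\Big)
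=z'\cR_1\cC_0+\cR_3'\cC_2 .
\end{align*}
The same holds with $z$ and $z'$ exchanged. These two equations force $E_0=\cC_0$ and $E_2=\cC_2$ wherever $z'\cR_1\cR_3\ne z\cR_1'\cR_3'$. That set is dense, because $z/(\cR_1\cR_3)$ is analytic and nonconstant. Finally, after eliminating $\cC_0$ and $\cC_2$, the linear system \eqref{eq:corr} has determinant tending to $1$ as $z,z'\to\infty$. Its analytic solution is therefore unique. This proves (i).

\subsection{Return to the Time Domain}

We first remove $\mathbf 1_\Omega$. The bounds \eqref{eq:size} hold surely with $\eta\le1+\Tr B$, and $|\Tr Q|\le3\Tr B$. Also $|Zf|\le3|y|$ and $|g|^2\le\|B_3\|\,|Zf|^2/P$. The quantities $|\beta|$, $|y|/\sqrt P$, $\Tr B_1$ and $\Tr B_3$ have $L^p$ norms at most $C_pn^C$, by \eqref{eq:hyp}. Hence the transform of every order parameter has $L^4$ norm at most $Cn^C$. By Cauchy--Schwarz, the contribution of $\Omega^c$ is exponentially small.

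Invert the transforms along $\partial\cD$ in $z$ and along $\partial\cD+3$ in $z'$. These contours lie in $\cD$ and are at distance at least one. For $t,s>0$, the factor $e^{zt+z's}$ decays exponentially along them and absorbs $|zz'|^C$. Minkowski's inequality gives (ii).

For $M=\infty$, truncate the modes at fixed $N$ and $P$. Each order parameter is a continuous function of $|\beta|^2$ and of the finite arrays $Z\Xi A^\top$, $Z\Lambda Z^\top$, $A\Lambda A^\top$, $Z\beta$ and $A\Xi\beta$. (For $H_k$, add the $k$th columns of $Z$ and $A$.) These converge almost surely as the truncation is removed. The deterministic functions converge because the contraction is uniform. Our constants do not depend on $M$, so Fatou's lemma completes the proof. \qed

\section{Single-Site Equations}\label{app:site}

BAP also express the proportional limit through equations for individual coordinates. Theorem~\ref{thm:main} does not use these, but they follow from it. Work in the proportional regime, in a unit of time for which \eqref{eq:hyp} holds and $\|\Lambda\|\le1/100$.

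\paragraph{A Sample or a Projected Feature.}
Let $u^1(t)$ be the dot product of row $i$ of $Z$ with the trajectory $f(t)$ trained without that row. Define $u^3(t)$ in the same way from $A$ and $v^2$. By \eqref{eq:row} and \eqref{eq:onepoint}, up to $L^1$ errors of order $n^{-1/2}$,
\[
\tilde v_i^1=\cR_1\tilde u^1,\qquad\tilde v_i^3=\cR_3\tilde u^3 .
\]

\paragraph{A Base Feature.}
Fix $k\ge1$ with $|w_k^\star|\le Cn^{-1/2}$, which is a weight of order one in BAP's normalization. Let $\xi$ and $\zeta$ be the $k$th columns of $Z$ and $A$, and mark the system without mode $k$ by $\circ$. For $r=\tilde v^1/\sqrt P$ and $q=\tilde v^3/\sqrt N$, the flow reads
\[
zr+Y^\circ q=\big(y^\circ+z\sqrt{\lambda_k}\,\tilde v_k^0\,\xi\big)/\sqrt P,\qquad
q-Y^{\circ\top}r=\tilde v_k^2\,\zeta/\sqrt N .
\]
Solve for $r$ and $q$, and substitute into $\tilde v_k^2=\sqrt{\lambda_k}\,\xi\cdot r/\sqrt P$ and $z\tilde v_k^0=w_k^\star-\zeta\cdot q/\sqrt N$. This gives, exactly,
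\[
(1+\chi)\tilde v_k^2=\tilde u_k^2+\lambda_kr_1\tilde v_k^0,\qquad
z(1+\chi)\tilde v_k^0=w_k^\star-\tilde u_k^4-r_3\tilde v_k^2,
\]
where
\begin{gather*}
u_k^2=\frac{\sqrt{\lambda_k}\,\xi\cdot v^{1\circ}}P,\qquad u_k^4=\frac{\zeta\cdot v^{3\circ}}N,\\
r_1=\frac{\xi\cdot D_1^\circ\xi}P,\qquad r_3=\frac{\zeta\cdot D_3^\circ\zeta}N,\qquad
\chi=\frac{\sqrt{\lambda_k}\,\xi\cdot D_1^\circ Y^\circ\zeta}{z\sqrt{NP}} .
\end{gather*}
Deleting the mode changes $\varphi$ by a bounded amount, so it changes $\cR_1,\cR_3,\cF$ by $O(1/n)$. By Hanson--Wright and Appendix~\ref{app:main}, each of $r_1-\cR_1$, $r_3-\cR_3$, $\chi$, $\tilde u_k^2$ and $\tilde u_k^4$ is $O(n^{-1/2})$.

Outside an event of probability smaller than every power of $1/n$, we have $|\chi|\le1/2$ and $|r_1|,|r_3|\le4$. The determinant $z(1+\chi)^2+\lambda_kr_1r_3$ then has modulus at least $|z|/12$. The exceptional event is negligible, as before. Thus, up to $L^1$ errors of order $1/n$ in fields of order $n^{-1/2}$,
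\[
\tilde v_k^0=\cH_k\big(w_k^\star-\tilde u_k^4-\cR_3\tilde u_k^2\big),\qquad
\tilde v_k^2=\tilde u_k^2+\lambda_k\cR_1\tilde v_k^0 .
\]

\paragraph{The Sources.}
Conditionally on the respective reduced systems, $u^1,u^3,u_k^2,u_k^4$ are centered, and the last two are independent. Their covariances are $C_0$, $C_2$, $\lambda_kC_1/P$ and $C_3/N$, computed in those systems. By Theorem~\ref{thm:main} and \eqref{eq:row}, these $C_j$ are within order $n^{-1/2}$ of $\bar C_j$. The sources are conditionally Gaussian when the entries are Gaussian. Laplace inversion now gives BAP's single-site processes.

\section{Power-Law Bottlenecks}\label{app:power}

We prove Theorem~\ref{thm:power}.

\subsection{Time Bottleneck}

By \eqref{eq:denom}, $|d_*|\le15\Tr\Lambda$, so $\cR_1,\cR_3\to1$ as $n\to\infty$. Then \eqref{eq:sol} gives $\cC_0\to\sum_k\beta_k^2(z+\lambda_k)^{-1}(z'+\lambda_k)^{-1}$. By Theorem~\ref{thm:main},
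\[
\cL_{\rm time}(t)=\sum_k\beta_k^2e^{-2\lambda_kt}\asymp t^{-(a-1)/b},
\]
where the last step splits the sum at $k=t^{1/b}$.

\subsection{Model and Data Bottlenecks}

Drop mode $0$. Let $(X,m)$ be $(A,N)$ for the model bottleneck and $(Z,P)$ for the data bottleneck. Let $\Pi$ be the orthogonal projection onto $\ker(X\Xi)$. By the law of large numbers, the inner limit replaces the other sample covariance by the identity in the flow. As $t\to\infty$, the error $f(t)$ then tends to $\Pi\beta$ in the model case. In the data case it tends to
\[
\beta-\Lambda X^\top(X\Lambda X^\top)^{-1}X\beta=\sum_k\beta_k\lambda_k^{-1/2}\,\Xi\Pi e_k .
\]
Flipping the sign of a column of $X$ preserves its law, so cross terms have mean zero. Therefore
\[
\E\cL_{\rm model}=\sum_k\beta_k^2\,\E\Pi_{kk},\qquad
\E\cL_{\rm data}=\sum_k\beta_k^2\,\E V_k,\qquad V_k=|\Xi\Pi e_k|^2/\lambda_k .
\]
Choose $\vartheta\asymp m^{-b}$ with $\df(\Lambda/\vartheta)\le\delta m$, and put $h_k=\min(1,\vartheta/\lambda_k)$. We claim that
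\begin{equation}\label{eq:modes}
\E\Pi_{kk}\asymp h_k,\qquad\E V_k\asymp h_k^2 .
\end{equation}

\paragraph{Lower Bounds.}
We remove one column, as in \citet{bartlett}. Let $\xi_l$ be the columns of $X$. By Sherman--Morrison,
\[
\Pi_{kk}=\frac1{1+\lambda_kq_k},\qquad q_k=\xi_k\cdot\Big(\sum_{l\ne k}\lambda_l\xi_l\xi_l^\top\Big)^{-1}\xi_k .
\]
Keep $2m+1$ of the indices $l\le2m+2$ other than $k$. Then $\vartheta q_k\le C\,\xi_k\cdot W^{-1}\xi_k$, where $W$ is an independent Wishart matrix with $2m+1$ degrees of freedom. This is Hotelling's ratio $\chi_m^2/\chi_{m+2}^2$ of independent chi-squared variables, with second moment $(m+2)/(m-2)$. Hence $\|\vartheta q_k\|_2\le C$. Jensen's inequality gives $\E\Pi_{kk}\ge ch_k$. Since $V_k\ge\Pi_{kk}^2$, also $\E V_k\ge ch_k^2$.

\paragraph{Upper Bounds.}
Take $\eta$ from the proof of Lemma~\ref{lem:loo}, with $B=\Lambda/\vartheta$. Its moments are bounded, including for $M=\infty$ by monotone convergence. Its definition gives
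\begin{equation}\label{eq:section}
|\Xi v|^2\le\eta\big(\vartheta|v|^2+|X\Xi v|^2/m\big)\qquad\text{for all }v .
\end{equation}
On $\ker(X\Xi)$ this says $\|\Xi\Pi\Xi\|\le\eta\vartheta$. Hence $\Pi_{kk}\le\min(1,\eta\vartheta/\lambda_k)$ and $V_k\le(\eta\vartheta/\lambda_k)^2$. Next take $v=(I-\Pi)e_k$, for which $|v|^2\le\lambda_kq_k$ and $X\Xi v=\sqrt{\lambda_k}\,\xi_k$. Then \eqref{eq:section} gives
\[
V_k\le2+2\eta\big(\vartheta q_k+|\xi_k|^2/m\big),
\]
so $\E V_k\le C$. This proves \eqref{eq:modes}.

Finally, for $j=1,2$,
\[
\sum_k\beta_k^2h_k^j\asymp m^{-jb}\sum_{k\le m}k^{jb-a}+m^{-(a-1)} .
\]
The case $j=1$ is the model law and $j=2$ is the data law. In the model case the bias is $|\E\Pi\beta|^2=\sum_k\beta_k^2(\E\Pi_{kk})^2$, which corresponds to $j=2$ and has BAP's exponent. \qed

\section{Extensions in the Proportional Regime}\label{app:ext}

\paragraph{Four Moments.}
Suppose that the entries have only bounded fourth moments. Then $\E\|A\|$ and $\E\|Z\|$ are at most $C\sqrt n$ \citep{latala}. Given $\epsilon>0$, a constant change of time unit makes $\|\Lambda\|,\|B_1\|,\|B_3\|,\|K\|$ so small, with probability $1-\epsilon$, that the inequalities defining $\Omega$ hold. In Lemma~\ref{lem:loo} we then have $\|B\|\le1$, so $\eta\le2$ surely.

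Direct expansion gives $\|x\cdot Ux-\Tr U\|_2\le C\|U\|_F$ and $\|x\cdot h\|_4\le C|h|$. The proof of the lemma therefore bounds $|f|$ and $|f-f_i|$ in $L^4$, and $D_{ii}-\rho$ and the $\Delta$'s in $L^2$. Its conclusions hold in $L^1$. On $\Omega$, the rest of the proof multiplies these errors only by bounded factors. Hence the errors in Theorem~\ref{thm:main} are of order $n^{-1/2}$ in probability.

\paragraph{Discrete Time and Momentum.}
An iterate of full-batch gradient descent, with or without momentum, is $p(B_1S_1)\beta=p(-\partial_t)f(t)|_{t=0}$ for a polynomial $p$. Its correlations are therefore finite combinations of derivatives of $C_j$ at the origin. On $\Omega$ the norms of $B_1,B_3,K$ are bounded, so the $C_j$ are entire functions, bounded in probability on compact sets. The $\bar C_j$ are entire and uniformly bounded on compact sets, because the contraction argument applies to all $|z|\ge1+2\|\Lambda\|$. By Vitali's theorem, the convergence of $C_j-\bar C_j$ to zero at positive times extends to all derivatives at the origin. The limiting correlations of the discrete algorithm are the corresponding derivatives of $\bar C_j$.

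\end{document}
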